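# Near-Optimal Target Loss Guarantees for Adaptation Based on Generalized Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized discrepancy algorithm of Cortes, Mohri and Muñoz Medina returns a hypothesis whose target loss exceeds that of the hypothesis trained with target labels by at most $\mu R\sqrt{\Delta/\lambda}$. Here $\Delta$ is the generalized discrepancy plus a labeling term, $\lambda$ is the regularization parameter, and $\mu$ and $R$ are constants of the loss and of the kernel. We give an algorithm that uses the same information and reduces this excess to $2\Delta+\widetilde O\big(\mu R\sqrt{\Delta/(\lambda n)}\big)$, where $n$ is the number of unlabeled target points. The guarantee holds for every $L_p$ loss with $p\ge1$, in any dimension, with no assumption on the distributions. For the absolute loss, we show that it is optimal up to a logarithmic factor and that the original algorithm does not achieve it.

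## 1 Introduction

In *domain adaptation*, a learner must predict well on a target domain from which it has only unlabeled points, using labels collected in a related source domain. A natural benchmark is the *ideal hypothesis* $h^*$, the one it would have returned had the target points been labeled. We study how much larger than the target loss of $h^*$ the learner's target loss has to be.

Most answers to such questions are expressed through a *discrepancy* between the domains (Ben-David et al., 2006; Mansour et al., 2009). Later work made this quantity label-dependent (Mohri and Muñoz Medina, 2012), localized it (Zhang et al., 2020), and used it to learn sample weights (Awasthi et al., 2023; Guo et al., 2026). Hardness results show that strong relations between the domains are needed in general (Ben-David and Urner, 2012). The uniform convergence bounds in this literature contain a sampling term that remains when the discrepancy is zero.

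For kernel-based regularization there are also guarantees that vanish with the discrepancy. They were given for discrepancy minimization (DM) by Mansour et al. (2009) and Cortes and Mohri (2014). Cortes, Mohri and Muñoz Medina (2014, 2019) strengthened them with generalized discrepancy minimization (GDM), in which the weights depend on the hypothesis. Their main theorem places the solution within distance $\sqrt{\Delta/\lambda}$ of $h^*$, and hence bounds its excess target loss by $\mu R\sqrt{\Delta/\lambda}$.

That guarantee does not improve with the size $n$ of the target sample. It even deteriorates if $\lambda$ decreases with $n$, as is usual. We show that a second, label-free optimization step brings the excess loss down to
$$2\Delta+\widetilde O\Big(\mu R\sqrt{\tfrac{\Delta}{\lambda n}}\Big).$$
The main difficulty is a deviation bound centered at the *random* hypothesis $h^*$ and valid at scales far below the fluctuations of $h^*$. For smooth losses, such a bound follows from uniform convergence of gradients. For non-smooth losses, gradients need not converge uniformly at a dimension-free rate (Foster et al., 2018), and we use a counting argument instead.

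Section 2 fixes the scenario and Section 3 derives the algorithm. Section 4 gives the guarantees, compares them with earlier ones, and proves lower bounds. Section 5 reduces the algorithm to convex programs. The deviation bound is proved in the appendices.

## 2 Learning scenario

We use the notation of Cortes et al. (2014). The source domain $(Q,f_Q)$ and the target domain $(P,f_P)$ each consist of a distribution over $\mathcal X$ and a labeling function with values in $\mathcal Y\subseteq\mathbb R$. The learner has a labeled source sample $\mathcal S$ and an unlabeled sample $\mathcal T$ of $n$ points drawn i.i.d. from $P$, with empirical distribution $\widehat P$. We write $\mathcal L_P(h,h')=\mathbb E_{x\sim P}[L(h(x),h'(x))]$, and likewise for other distributions and for finitely supported real weights.

Let $K$ be a positive semi-definite kernel with separable reproducing kernel Hilbert space $\mathbb H$, norm $\|\cdot\|$, and $R^2=\sup_xK(x,x)$. The hypothesis set is the ball $H=\{h\in\mathbb H:\|h\|\le\Lambda\}$, whose elements take values in $\mathcal Y$. All objectives are minimized over $H$. This covers the setting of Cortes et al. (2014), where $H$ contains the unconstrained minimizers.

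The loss has the form
$$L(y,y')=\ell(y-y'),\qquad \ell(r)=\int_0^{|r|}\phi(a)\,da,$$
with $\phi\colon(0,\infty)\to[0,\mu]$ non-decreasing. Thus $\ell$ is convex and $\mu$-Lipschitz. We assume one of the following conditions.

- **(A)** $\phi$ is concave. We then set $c_L=1$.
- **(B)** $\phi(0^+)=0$ and $\phi$ is $\beta$-Lipschitz. We then set $c_L=1+\beta R\Lambda/\mu$.

Every $L_p$ loss is covered, under the boundedness assumption that makes it $\mu$-admissible. Suppose $|h(x)-y|\le M$ for all $h\in H$, $x\in\mathcal X$ and $y\in\mathcal Y$, which forces $R\Lambda\le M$. Take $\phi(a)=p\min(a,M)^{p-1}$ and $\mu=pM^{p-1}$. Then (A) holds for $1\le p\le2$, and (B) holds with $c_L\le p$ for $p\ge2$. The Huber loss also satisfies (A).

## 3 Algorithm

We first recall GDM and its guarantee, then explain where the guarantee is loose, and finally define our algorithm.

### 3.1 Previous work

Fix $\lambda>0$. The ideal hypothesis $h^*$ minimizes
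$$F(h)=\lambda\|h\|^2+\mathcal L_{\widehat P}(h,f_P).$$
A hypothesis-dependent reweighting $\mathsf U$ assigns to each $h\in H$ real weights $\mathsf U_h$ on the source sample. Let $\mathcal A(H)$ be the set of reweightings for which $G_{\mathsf U}(h)=\mathcal L_{\mathsf U_h}(h,f_Q)$ is convex and lower semicontinuous. For $\mathsf U\in\mathcal A(H)$, let $h_{\mathsf U}$ minimize
$$G(h)=\lambda\|h\|^2+G_{\mathsf U}(h).$$
Given a non-empty convex set $H''\subseteq H$ of surrogate labeling functions, define
$$\mathrm{DISC}(\widehat P,\mathsf U)=\sup_{h\in H,\,h''\in H''}\big|\mathcal L_{\widehat P}(h,h'')-G_{\mathsf U}(h)\big|,\qquad d^{\widehat P}_\infty(f_P,H'')=\inf_{h_0\in H''}\max_{x\in\mathcal T}|h_0(x)-f_P(x)|.$$

**Theorem 1 (Cortes et al., 2014).** *Let $\Delta=\mu\,d^{\widehat P}_\infty(f_P,H'')+\mathrm{DISC}(\widehat P,\mathsf U)$. Then $\lambda\|h^*-h_{\mathsf U}\|^2\le\Delta$. Consequently, the losses of $h_{\mathsf U}$ and $h^*$ differ by at most $\mu R\sqrt{\Delta/\lambda}$ at every point, and*
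$$\mathcal L_P(h_{\mathsf U},f_P)-\mathcal L_P(h^*,f_P)\le\mu R\sqrt{\Delta/\lambda}.\tag{1}$$

GDM uses the reweighting $\mathsf Q$ that minimizes the generalized discrepancy $\mathrm{DISC}$. It is given by
$$G_{\mathsf Q}(h)=\tfrac12\Big(\sup_{h''\in H''}\mathcal L_{\widehat P}(h,h'')+\inf_{h''\in H''}\mathcal L_{\widehat P}(h,h'')\Big).\tag{2}$$
DM corresponds to a constant $\mathsf U$.

We will work with the smaller quantity
$$\Delta_{\mathsf U}=\tfrac12\sup_{h,h'\in H}\Big(\big[\mathcal L_{\widehat P}(h,f_P)-G_{\mathsf U}(h)\big]-\big[\mathcal L_{\widehat P}(h',f_P)-G_{\mathsf U}(h')\big]\Big).$$
For fixed weights, discrepancies of this pairwise form appear in Guo et al. (2026). For $h_0\in H''$, we have $|\mathcal L_{\widehat P}(h,f_P)-\mathcal L_{\widehat P}(h,h_0)|\le\mu\,\mathbb E_{\widehat P}|f_P-h_0|$. Therefore, for every $H''$,
$$\Delta_{\mathsf U}\le\mu\inf_{h_0\in H''}\mathbb E_{\widehat P}|f_P-h_0|+\mathrm{DISC}(\widehat P,\mathsf U)\le\mu\,d^{\widehat P}_\infty(f_P,H'')+\mathrm{DISC}(\widehat P,\mathsf U).\tag{3}$$

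### 3.2 Main idea

Denote the excess target loss by $\mathcal E(h)=\mathcal L_P(h,f_P)-\mathcal L_P(h^*,f_P)$, and define $Z(h)$ by
$$\mathcal E(h)=\big[\mathcal L_{\widehat P}(h,f_P)-\mathcal L_{\widehat P}(h^*,f_P)\big]+Z(h).\tag{4}$$
The bound (1) controls both terms through the distance to $h^*$ alone. We treat them separately.

The term $Z(h)$ is a sampling error. For a fixed pair of hypotheses at distance $\sqrt{\Delta/\lambda}$, it would be of order $\mu R\sqrt{\Delta/(\lambda n)}$. We will show that this order persists, up to a logarithm, for $h^*$ and all near-minimizers of $F$.

The bracketed term can be large for GDM, because a near-minimizer of $F$ may have a smaller norm than $h^*$ and a correspondingly larger loss. But $h^*$ is itself a near-minimizer of $G$. If we pick the near-minimizer of $G$ with the smallest reweighted loss, the bracketed term is at most $2\Delta_{\mathsf U}$. Since $\Delta_{\mathsf U}$ is unknown, we choose the tolerance through a penalty, as in structural risk minimization (Vapnik, 1998).

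### 3.3 Formulation of optimization problem

Fix $\delta\in(0,1)$. Let $\Psi(0)=0$ and, for $\epsilon>0$,
$$\Psi(\epsilon)=1600\,c_L\,\mu R\sqrt{\frac{\epsilon\,\Gamma(\epsilon)}{\lambda n}},\qquad\Gamma(\epsilon)=\log\Big[\frac{36n}{\delta}\Big(2+\Big|\log\frac{\lambda\epsilon}{\mu^2R^2}\Big|\Big)\Big].$$
We have not tried to optimize numerical constants. The derivative of $\log\Psi$ with respect to $\log\epsilon$ lies in $[\frac14,\frac34]$. Hence $\Psi$ is continuous, increasing and subadditive, and $\Psi(c\epsilon)\le c\Psi(\epsilon)$ for $c\ge1$.

Our algorithm computes $h_{\mathsf U}$, sets $s(h)=G(h)-G(h_{\mathsf U})$, and returns
$$\widetilde h_{\mathsf U}\in\operatorname*{argmin}_{h\in H}\ G_{\mathsf U}(h)+\Psi\big(s(h)\big).\tag{5}$$
A minimizer exists because the objective is weakly lower semicontinuous and $H$ is weakly compact. The algorithm needs neither target labels nor the value of $\Delta_{\mathsf U}$.

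## 4 Learning guarantees

This section proves our main theorem and then shows in what sense it is optimal.

### 4.1 Learning bounds and comparisons

The analysis rests on the following deviation bound, proved in Appendix D.

**Theorem 2.** *Fix $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal T$, every $h\in H$ with $F(h)\le F(h^*)+\epsilon$ satisfies*
$$|Z(h)|\le400\,c_L\,\mu R\sqrt{\frac{\epsilon\log(36n/\delta)}{\lambda n}}.$$

**Corollary 3.** *With probability at least $1-\delta$, $|Z(h)|\le\Psi(F(h)-F(h^*))$ for all $h\in H$.*

*Proof.* For each $k\in\mathbb Z$, apply Theorem 2 with $\epsilon_k=e^k\mu^2R^2/\lambda$ and $\delta_k=\delta/(2(2+|k|)^2)$. We have $\sum_k\delta_k\le\delta$ and $\log(36n/\delta_k)\le2\Gamma(\epsilon_k)$. If $\epsilon=F(h)-F(h^*)$ lies in $(\epsilon_{k-1},\epsilon_k]$, then
$$|Z(h)|\le\tfrac{\sqrt2}{4}\Psi(\epsilon_k)\le\tfrac{e\sqrt2}{4}\Psi(\epsilon)\le\Psi(\epsilon).$$
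If $\epsilon=0$, then $h=h^*$ and $Z(h)=0$. ∎

**Theorem 4 (main theorem).** *With probability at least $1-\delta$ over $\mathcal T$, the following hold simultaneously for all source samples, all $\mathsf U\in\mathcal A(H)$ and all $\Delta\ge\Delta_{\mathsf U}$:*
$$\mathcal L_P(\widetilde h_{\mathsf U},f_P)-\mathcal L_P(h^*,f_P)\le2\Delta+2\Psi(2\Delta),\tag{6}$$
$$\big|\mathcal L_P(h_{\mathsf U},f_P)-\mathcal L_P(h^*,f_P)\big|\le2\Delta+2\|h^*\|\sqrt{\lambda\Delta}+\Psi(2\Delta).\tag{7}$$
*In particular, both hold with the $\Delta$ of Theorem 1, for any $H''$, even one that depends on the samples.*

*Proof.* We work on the event of Corollary 3. Let $u=h_{\mathsf U}-h^*$. By the definition of $\Delta_{\mathsf U}$,
$$\big[F(h_{\mathsf U})-F(h^*)\big]+s(h^*)\le2\Delta.\tag{8}$$
By strong convexity, each of the two terms is at least $\lambda\|u\|^2$. This recovers the inequality $\lambda\|u\|^2\le\Delta$ of Theorem 1. Next,
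$$\mathcal L_{\widehat P}(h_{\mathsf U},f_P)-\mathcal L_{\widehat P}(h^*,f_P)=\big[F(h_{\mathsf U})-F(h^*)-\lambda\|u\|^2\big]-2\lambda\langle h^*,u\rangle.$$
The bracket lies in $[0,2\Delta]$, and the last term is at most $2\|h^*\|\sqrt{\lambda\Delta}$ in absolute value. Since $|Z(h_{\mathsf U})|\le\Psi(2\Delta)$, (7) follows from (4).

For any $h\in H$, the definition of $\Delta_{\mathsf U}$ also gives
$$F(h)-F(h^*)\le G(h)-G(h^*)+2\Delta\le s(h)+2\Delta,\tag{9}$$
and it bounds the bracket in (4) by $G_{\mathsf U}(h)-G_{\mathsf U}(h^*)+2\Delta$. By Corollary 3 and the subadditivity of $\Psi$,
$$\mathcal E(h)\le G_{\mathsf U}(h)+\Psi(s(h))-G_{\mathsf U}(h^*)+2\Delta+\Psi(2\Delta).\tag{10}$$
For $h=\widetilde h_{\mathsf U}$, the first two terms sum to at most $G_{\mathsf U}(h^*)+\Psi(s(h^*))$. Since $s(h^*)\le2\Delta$ by (8), this proves (6). The last claim follows from (3). ∎

Up to constants and logarithms, (6) divides the bound (1) by $\sqrt n$ and adds $2\Delta$. The added term is below (1) whenever $\Delta\le\mu^2R^2/(4\lambda)$. For larger $\Delta$, (1) is uninformative: since $\|h^*\|\le\mu R/(2\lambda)$, the zero hypothesis already satisfies it.

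Inequality (7) applies to GDM and DM without modification. Its middle term is at most $2\sqrt{\Delta\,\mathcal L_{\widehat P}(0,f_P)}$, whatever the value of $\lambda$, because $F(h^*)\le F(0)$.

Two general techniques also apply to this problem: Rademacher bounds over $H$, and the fast rates of Sridharan et al. (2008) for approximate minimizers of regularized objectives. The table compares the resulting orders. We write $\tau_0=\mu^2R^2/(\lambda n)$, omit logarithms and $c_L$, and favor these two techniques by omitting any regularization bias.

| Analysis | Order of the bound | For $\mu,R,\Lambda\asymp1$ and $\lambda=n^{-1/2}$ |
|---|---|---|
| Theorem 1 | $\sqrt{n\tau_0\Delta}$ | $n^{1/4}\sqrt\Delta$ |
| Rademacher bound | $\Delta+\mu R\Lambda/\sqrt n$ | $\Delta+n^{-1/2}$ |
| Sridharan et al. (2008) | $\Delta+\tau_0$ | $\Delta+n^{-1/2}$ |
| Theorem 4 | $\Delta+\sqrt{\tau_0\Delta}$ | $\Delta+n^{-1/4}\sqrt\Delta$ |

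Our bound matches the fast rate for $\Delta\ge\tau_0$ and improves on it for $\Delta\ll\tau_0$. In the last column with $\Delta=n^{-3/2}$, all three earlier bounds give $n^{-1/2}$, while ours gives $n^{-1}$.

### 4.2 Lower bounds

In this section, except in the final remark, $L$ is the absolute loss, so $\mu=c_L=1$. We call an instance *of level $\Delta$* if $d^{\widehat P}_\infty(f_P,H'')+\mathrm{DISC}(\widehat P,\mathsf Q)\le\Delta$ for every draw of $\mathcal T$.

Kernels are specified by a feature map $\Phi$, hypotheses are identified with weight vectors, and $\Lambda$ is large enough for $H$ to contain all vectors mentioned. The source sample consists of a point with feature vector $0$ and label $1$, so that (2) is indeed a reweighted source loss.

We first show that the norm and pointwise bounds of Theorem 1 cannot benefit from $n$, for any algorithm. This is why Theorem 4 concerns the expected loss.

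**Proposition 5.** *Let $0<\Delta\le R^2/(2\lambda)$. There are a point $b$ and two instances of level $\Delta$, giving the learner the same input, with the following property. Every function $h$ satisfies $|h(b)-h^*(b)|\ge R\sqrt{\Delta/(2\lambda)}$ on at least one of them, and $\mathcal E(h)\ge\Delta$ on at least one of them.*

*Proof.* Let $w=\sqrt{\Delta/(2\lambda)}$ and $\kappa=2\lambda w\le R$, so that $\kappa w=\Delta$. In dimension one, take $\Phi(a)=\kappa$ and $\Phi(b)=R$. Let $P$ be concentrated on $a$, $H''=[-w,w]$ and $f_P=\pm w$.

Two elements of $H''$ differ by at most $2\Delta$ at $a$, so both instances are of level $\Delta$ by (2). The minimizer of $\lambda h^2+\kappa|h-f_P|$ is $h^*=f_P$. The two ideal hypotheses thus have zero loss, and they differ by $2Rw$ at $b$ and by $2\Delta$ at $a$. ∎

The next result matches (6). As Theorems 1 and 4 permit, its surrogate set depends on $\mathcal T$ and on $f_P$. The set $H''$ represents the learner's side information about the labels.

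**Theorem 6.** *Let $n\ge1$ and $0<\Delta\le R^2/(2\lambda)$. There are a kernel and a distribution $P$ with the following property. For every algorithm, possibly randomized, that maps $(\mathcal S,\mathcal T,H'')$ to a function $h$, there is an instance of level $\Delta$ on which, with probability at least $1/32$,*
$$\mathcal E(h)\ge\frac1{32}\Big(\Delta+R\sqrt{\frac{\Delta}{2\lambda n}}\Big).$$

*Proof.* Let $w=\sqrt{\Delta/(2\lambda n)}$ and $E=\Delta+Rw$. If $\Delta>R^2/(2\lambda n)$, then $E\le2\Delta$ and Proposition 5 suffices. Otherwise let $\kappa=2\lambda nw\le R$, so that $\kappa w=\Delta$.

Let $P$ be uniform on $2n$ points $a_1,b_1,\dots,a_n,b_n$, with $\Phi(a_j)=\kappa\mathbf e_j$ and $\Phi(b_j)=R\mathbf e_j$ in $\mathbb R^n$. Draw $\xi$ uniformly from $\{\pm1\}^n$, and set
$$f_P=w\xi,\qquad H''=\{h\in[-w,w]^n:\ h_j=w\xi_j\text{ whenever }b_j\in\mathcal T\}.$$
Then $f_P\in H''$, and two elements of $H''$ differ by at most $2\Delta$ on $\mathcal T$. The instance is therefore of level $\Delta$.

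The coordinate $h^*_j$ minimizes $z\mapsto\lambda z^2+c_j|z-w\xi_j|$. Here $c_j\ge\kappa/n=2\lambda w$ if $a_j$ or $b_j$ is in $\mathcal T$, and $c_j=0$ otherwise. So $h^*_j=w\xi_j$ in the first case and $h^*_j=0$ in the second. The pair $\{a_j,b_j\}$ contributes respectively $0$ and $E/(2n)$ to $\mathcal L_P(h^*,f_P)$.

Given a sample with $b_j\notin\mathcal T$, the sign $\xi_j$ is independent of the algorithm's output. The pair then contributes at least $E/(2n)$ to its expected loss. Hence
$$\mathbb E[\mathcal E(h)]\ge\frac E2\Pr[a_1\in\mathcal T,\ b_1\notin\mathcal T]=\frac E2\Big[\Big(1-\frac1{2n}\Big)^n-\Big(1-\frac1n\Big)^n\Big]\ge\frac E2\Big(\frac12-\frac1e\Big)\ge\frac E{16}.$$
Clipping each prediction to the interval between its two possible labels can only reduce the loss, so we may assume $\mathcal E(h)\le E$. It follows that $\Pr[\mathcal E(h)\ge E/32]\ge1/32$, and the same holds for some fixed $\xi$. ∎

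The second step (5) is necessary. For GDM itself, (1) is tight up to a constant however large $n$ is.

**Proposition 7.** *Let $0<\Delta\le R^2/(4\lambda)$. There is an instance of level $\Delta$, independent of $n$, on which almost surely $\lim_{n\to\infty}\mathcal E(h_{\mathsf Q})\ge\frac R6\sqrt{\Delta/\lambda}$.*

*Proof.* Let $\nu=R/\sqrt2$, $B=\nu/(4\lambda)$, $w=\frac12\sqrt{\Delta/\lambda}$ and $\kappa=4\lambda w\le R$. Let $P$ be uniform on $\{a,b\}$, with $\Phi(a)=(\kappa,0)$ and $\Phi(b)=(\nu,\nu)$. Take $f_P=(B,3B)$ and $H''=\{g\}$ with $g=(B-w,3B+w)$. Then $\mathrm{DISC}(\widehat P,\mathsf Q)=0$. The functions $f_P$ and $g$ agree at $b$ and differ by $\kappa w=\Delta$ at $a$.

Suppose that $\widehat P=P$. Then $h^*=(B,B)$ and $h_{\mathsf Q}=(B-w,B)$. Indeed, each has residual zero at $a$ and a negative residual at $b$ for its own labels, and the optimality condition $2\lambda h+\frac\alpha2\Phi(a)-\frac12\Phi(b)=0$ holds with $\alpha=0$ and $\alpha=1$ respectively. Thus
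$$\mathcal E(h_{\mathsf Q})=\tfrac12(\kappa+\nu)w\ge\tfrac R6\sqrt{\Delta/\lambda}.$$
As $n\to\infty$, the two strongly convex objectives converge almost surely, uniformly on $H$, to those for $\widehat P=P$. Their minimizers therefore converge as well. ∎

**Remark 8.** Theorem 2 is false for general convex Lipschitz losses. Let $\ell(r)=\max(|r|,2|r|-1)$ and $K(x,x')=1+1_{x=x'}$, and let $P$ be uniform on a set much larger than $n^2$. Suppose $\theta=1/(2\lambda n)<1$ and take $f_P\equiv1+n\theta$.

With high probability the sample points are distinct. Then $h^*=\theta\sum_{x\in\mathcal T}K(x,\cdot)$, with residual $\theta-1$ on the sample and $-1$ elsewhere. Subtracting the constant $\theta$ from $h^*$ raises $F$ by at most $\epsilon=\lambda\theta^2$. It raises the loss by $\theta$ on the sample and by $2\theta$ elsewhere. Hence $Z=(1-n/|\mathcal X|)\sqrt{\epsilon/\lambda}$, with no factor $n^{-1/2}$.

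## 5 Optimization solution

Problem (5) need not be convex, but it can be replaced by a search over one scalar. For $\epsilon\ge0$, let $h_{\mathsf U,\epsilon}$ solve the convex program
$$\min_{h\in H}\ G_{\mathsf U}(h)\quad\text{subject to}\quad\lambda\|h\|^2+G_{\mathsf U}(h)\le G(h_{\mathsf U})+\epsilon.\tag{11}$$
It involves only the functions that already appear in the GDM objective.

**Proposition 9.** *On the event of Corollary 3, the following hold for every $\Delta\ge\Delta_{\mathsf U}$.*

1. *The hypothesis $h=h_{\mathsf U,2\Delta}$ satisfies both $\mathcal E(h)\le2\Delta+2\Psi(2\Delta)$ and $\lambda\|h-h^*\|^2\le4\Delta$.*
2. *If $\hat\epsilon$ minimizes $G_{\mathsf U}(h_{\mathsf U,\epsilon})+\Psi(\epsilon)$ over a finite grid that meets $[2\Delta,4\Delta]$, then $\mathcal E(h_{\mathsf U,\hat\epsilon})\le2\Delta+3\Psi(2\Delta)$.*

*Proof.* By (8), $h^*$ is feasible for (11) when $\epsilon\ge2\Delta$. For such $\epsilon$, $G_{\mathsf U}(h_{\mathsf U,\epsilon})\le G_{\mathsf U}(h^*)$. Both loss bounds now follow from (10), using $s(h_{\mathsf U,\epsilon})\le\epsilon$ and $\Psi(4\Delta)\le2\Psi(2\Delta)$. The norm bound follows from (9) and the strong convexity of $F$. ∎

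When a bound on $\Delta_{\mathsf U}$ is known, one additional convex program thus gives (6) and keeps the pointwise guarantee of Theorem 1 within a factor of two. Otherwise, a dyadic grid suffices for the loss guarantee.

## 6 Conclusion

We improved the target loss guarantee for adaptation based on generalized discrepancy from $\mu R\sqrt{\Delta/\lambda}$ to $2\Delta+\widetilde O(\mu R\sqrt{\Delta/(\lambda n)})$, for all $L_p$ losses and without additional labels. For the absolute loss, the new rate is optimal up to a logarithmic factor and GDM does not attain it. We do not know whether the logarithm is necessary, and we do not claim optimality for $p>1$.

## Appendix A. Residuals of a random subsample

In Appendices A–C, we assume that $\phi$ is Lipschitz on $[0,\infty)$ with $\phi(0)=0$. Appendix D removes this assumption. Then $\ell$ is continuously differentiable, with $\ell'(r)=\operatorname{sgn}(r)\phi(|r|)$. We use the convention $\operatorname{sgn}(0)=1$.

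Fix $2n$ labeled points $(x_i,y_i)$. For $T\subseteq\{1,\dots,2n\}$, let $h_T$ be the minimizer over $H$ of
$$F_T(h)=\lambda\|h\|^2+\frac1n\sum_{i\in T}\ell(h(x_i)-y_i).$$
For every $i\le2n$, let $r_i=r_i(T)=h_T(x_i)-y_i$. Set $\sigma_i=1$ if $i\in T$ and $\sigma_i=-1$ otherwise. In Appendices A–C, probabilities refer to a uniformly random subset $T$, so the $\sigma_i$ are independent uniform signs.

Call a set $I\subseteq\mathbb R$ *anchored* if $I\cup\{0\}$ is an interval. The empty set and $\mathbb R$ are anchored.

**Lemma 10.** *For anchored sets $I_1,\dots,I_{2n}$, at most one $T$ satisfies $T=\{i:r_i(T)\notin I_i\}$.*

*Proof.* The function $\varphi_i(r)=\ell'(r)1_{r\notin I_i}$ is non-decreasing. Indeed, it vanishes on the interval $I_i\cup\{0\}$, equals $\ell'\le0$ to the left of it, and equals $\ell'\ge0$ to the right of it. If $T$ has the stated property, then
$$\nabla F_T(h_T)=2\lambda h_T+\frac1n\sum_{i=1}^{2n}\varphi_i(r_i(T))K(x_i,\cdot).$$
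Suppose that $T'$ also has it. Adding the first-order optimality conditions of $h_T$ and $h_{T'}$ over $H$ gives
$$2\lambda\|h_T-h_{T'}\|^2+\frac1n\sum_{i=1}^{2n}\big[\varphi_i(r_i(T))-\varphi_i(r_i(T'))\big]\big[r_i(T)-r_i(T')\big]\le0.$$
Every summand is non-negative, so $h_T=h_{T'}$. The residuals then coincide, and $T=T'$. ∎

The first consequence parallels the bijectivity of the outmap of a unique sink orientation (Stickney and Watson, 1978; Szabó and Welzl, 2001), which suggested it.

**Lemma 11.** *The vector $(\sigma_i\operatorname{sgn}(r_i))_{i\le2n}$ is uniformly distributed on $\{\pm1\}^{2n}$.*

*Proof.* Given $\omega\in\{\pm1\}^{2n}$, let $I_i=(-\infty,0)$ if $\omega_i=1$ and $I_i=[0,\infty)$ otherwise. The vector equals $\omega$ exactly when $T=\{i:r_i(T)\notin I_i\}$. By Lemma 10, the map from $T$ to the vector is injective, hence bijective. ∎

The second consequence compares small residuals outside $T$ with small residuals inside $T$.

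**Lemma 12.** *Fix anchored sets $I_i$. Let $X=|\{i\notin T:r_i\in I_i\}|$ and $Y=|\{i\in T:r_i\in I_i\}|$. Then $\Pr[X>2Y+3z]\le e^{-z}$ for all $z>0$.*

*Proof.* Independently for each $i$, let $I'_i$ be $\emptyset$, $I_i$ or $\mathbb R$, with probabilities $\frac14$, $\frac14$ and $\frac12$. Fix $T$. The probability of the equivalence "$i\in T\iff r_i(T)\notin I'_i$" is

- $\frac12$ if $r_i\notin I_i$;
- $\frac14$ if $r_i\in I_i$ and $i\in T$;
- $\frac34$ if $r_i\in I_i$ and $i\notin T$.

So all $2n$ equivalences hold with probability $2^{-2n}(3/2)^X(1/2)^Y$. By Lemma 10, these events are disjoint for distinct $T$. Summing over $T$ gives $\mathbb E[(3/2)^X(1/2)^Y]\le1$. By Markov's inequality, with probability at least $1-e^{-z}$ we have $X\log\frac32\le Y\log2+z$, which implies $X\le2Y+3z$. ∎

## Appendix B. Decomposition of the loss increments

Let $D(r,u)=\ell(r+u)-\ell(r)-\ell'(r)u\ge0$. The next lemma splits a magnified increment of the loss into three parts. The first depends on the residual only through its sign, the second is Lipschitz, and the third is controlled by $D$. No constant depends on the Lipschitz constant of $\phi$.

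**Lemma 13.** *Assume (A) and let $t\ge1$. Define*
$$J_1(v)=\phi(|v|)\,v,\qquad J_2(r,v)=\operatorname{sgn}(r)\big[\phi(|r|)-\phi(|v|)\big]_+v,$$
$$W(r,v)=\big[\phi(|v|)-\phi(|r|)\big]_+|v|+2t\min\{D(r,v/t),\ \ell(v/t)\}.$$
*These functions vanish at $v=0$ and have the following properties.*

1. *$\big|t[\ell(r+v/t)-\ell(r)]-\operatorname{sgn}(r)J_1(v)-J_2(r,v)\big|\le W(r,v)$.*
2. *$J_1$ is $2\mu$-Lipschitz. $J_2$ is $\mu$-Lipschitz in $r$ and $2\mu$-Lipschitz in $v$. $W$ is $6\mu$-Lipschitz in $v$.*
3. *$W(r,v)\le4t^2D(r,v/t)$.*
4. *For all $v$ and $c$, the set $\{r:W(r,v)>c\}$ is anchored.*

*Proof.* Write $u=v/t$. Since $D(-r,-u)=D(r,u)$, it suffices to prove statements about $D$ for $u>0$. By concavity, $\phi$ is subadditive, $\phi'$ and $\phi(a)/a$ are non-increasing, and $a\phi'(a)\le\phi(a)\le\mu$ almost everywhere.

*Property 1.* The expression inside the absolute value equals
$$tD(r,u)-\operatorname{sgn}(r)\big[\phi(|v|)-\phi(|r|)\big]_+v.$$
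For $a>0$ we have $\ell'(r+a)-\ell'(r)\le2\phi(a)$. This follows from subadditivity if $r$ and $r+a$ have the same sign, and from $|r|,|r+a|\le a$ otherwise. Integrating over $a\in[0,u]$ gives $D(r,u)\le2\ell(u)$. Hence $D(r,u)\le2\min\{D(r,u),\ell(u)\}$.

*Property 2.* All three functions are locally Lipschitz, so it suffices to bound derivatives. For $J_1$, $J_2$ and the first term of $W$, the derivative in $v$ is at most $\mu+|v|\phi'(|v|)\le2\mu$ in absolute value. The function $J_2$ vanishes for $|r|\le|v|$, and elsewhere $|\partial_rJ_2|\le|v|\phi'(|r|)\le|r|\phi'(|r|)\le\mu$. Finally, $tD(r,v/t)$ and $t\ell(v/t)$ are both $2\mu$-Lipschitz in $v$.

*Property 3.* Since $\phi'$ is non-increasing,
$$D(r,u)=\int_0^u(u-b)\phi'(|r+b|)\,db\ge\int_0^u(u-b)\phi'(|r|+b)\,db=\int_0^u\big[\phi(|r|+a)-\phi(|r|)\big]da.$$
By concavity, the last integral is at least $\frac u2[\phi(|r|+u)-\phi(|r|)]$. Also by concavity,
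$$\phi(tu)-\phi(|r|)\le\phi(|r|+tu)-\phi(|r|)\le t\big[\phi(|r|+u)-\phi(|r|)\big].$$
So the first term of $W$ is at most $2t^2D(r,u)$. The second is at most $2tD(r,u)\le2t^2D(r,u)$.

*Property 4.* We show that both terms of $W$ are non-decreasing in $r$ on $(-\infty,0]$ and non-increasing on $[0,\infty)$. This is clear for the first term. For the second, almost everywhere,
$$\partial_rD(r,u)=\int_0^u\big[\phi'(|r+b|)-\phi'(|r|)\big]db.$$
This is non-positive for $r\ge0$ and non-negative for $r\le-u/2$. For $r=-a$ with $0\le a\le u/2$, concavity gives
$$D(-a,u)-\ell(u)=u\phi(a)-\int_0^a\big[\phi(b)+\phi(u-b)\big]db\ge u\phi(a)-2a\phi(u/2)\ge0.$$
Thus $\min\{D(r,u),\ell(u)\}$ equals its maximal value $\ell(u)$ throughout $[-u/2,0]$. ∎

## Appendix C. Uniform bounds

Let $\gamma=\log(36n/\delta)$, and write $v_i=v(x_i)$ for $v\in\mathbb H$.

We use the vector contraction inequality of Maurer (2016). Let $\alpha$ range over a countable set, and suppose that real functions $\psi_i$ and $\mathbb R^2$-valued functions $\chi_i$ satisfy $|\psi_i(\alpha)-\psi_i(\alpha')|\le\|\chi_i(\alpha)-\chi_i(\alpha')\|_2$. Then, for independent uniform signs,
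$$\mathbb E\sup_\alpha\sum_i\sigma_i\psi_i(\alpha)\le\sqrt2\;\mathbb E\sup_\alpha\sum_{i,k}\sigma_{ik}\chi_i(\alpha)_k.$$

**Lemma 14.** *Let $B_1,B_2\subseteq\mathbb H$ be balls of radii $\rho_1,\rho_2$, with $B_2$ centered at $0$. Let $\theta_i\colon B_1\times B_2\to\mathbb R$ satisfy $\theta_i(g,0)=0$ and*
$$|\theta_i(g,v)-\theta_i(g',v')|\le a_1|g_i-g'_i|+a_2|v_i-v'_i|.$$
*Then, with probability at least $1-2e^{-\gamma}$,*
$$\sup_{g,v}\Big|\frac1n\sum_{i=1}^{2n}\sigma_i\theta_i(g,v)\Big|\le5R(a_1\rho_1+a_2\rho_2)\sqrt{\gamma/n}.$$

*Proof.* Apply the contraction inequality on a countable dense subset, with $\chi_i=\sqrt2(a_1g_i,a_2v_i)$. Since $\mathbb E\|\sum_i\sigma_iK(x_i,\cdot)\|\le R\sqrt{2n}$, we obtain
$$\mathbb E\sup_{g,v}\sum_i\sigma_i\theta_i(g,v)\le2R(a_1\rho_1+a_2\rho_2)\sqrt{2n}.$$
We have $|\theta_i|\le a_2\rho_2R$. By McDiarmid's inequality, the supremum exceeds its mean by more than $2a_2\rho_2R\sqrt{n\gamma}$ with probability at most $e^{-\gamma}$. The same argument applies to $-\theta_i$, and $2\sqrt2+2\le5$. ∎

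**Lemma 15.** *Let $W$ be as in Lemma 13 and let $\rho>0$. With probability at least $1-e^{-\gamma}$, every $v\in\mathbb H$ with $\|v\|\le\rho$ satisfies*
$$\sum_{i\notin T}W(r_i,v_i)\le12\sum_{i\in T}W(r_i,v_i)+288\,\mu R\rho\sqrt{n\gamma}.$$

*Proof.* Let $\Omega=6\mu R\rho$ and $W_i=W(r_i,v_i)$, so that $0\le W_i\le\Omega$. The claim is trivial if $\gamma>n$. Otherwise let $k_0\ge0$ be the largest integer with $4^{k_0}\gamma\le n$.

We first build covers by the mistake-bound argument of Zhang (2002). For $k\ge1$, let $V_k$ be the set of sums of at most $4^k$ terms of the form $\pm2^{-k}(\rho/R)K(x_i,\cdot)$. Then $|V_k|\le(4n+1)^{4^k}\le e^{4^k\gamma}$.

Given $v$, start from $v'=0$. While some $i$ has $|v_i-v'_i|>2^{-k}R\rho$, add to $v'$ the term for that $i$ with the sign of $v_i-v'_i$. Each step lowers $\|v-v'\|^2$ by more than $4^{-k}\rho^2$. The process therefore stops at some $v'\in V_k$ with $\max_i|v_i-v'_i|\le2^{-k}R\rho$. For this $v'$, $|W_i-W(r_i,v'_i)|\le2^{-k}\Omega$ for all $i$.

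For each $k\ge1$ and $v'\in V_k$, apply Lemma 12 with $z=2\cdot4^k\gamma$ and the anchored sets $I_i=\{r:W(r,v'_i)>2\cdot2^{-k}\Omega\}$. The total failure probability is at most $\sum_{k\ge1}e^{-4^k\gamma}\le e^{-\gamma}$. Outside the failure event, for all $v$ and $k$,
$$\big|\{i\notin T:W_i>3\cdot2^{-k}\Omega\}\big|\le2\big|\{i\in T:W_i>2^{-k}\Omega\}\big|+6\cdot4^k\gamma.\tag{12}$$
Summing geometric series shows that every $w\in[0,\Omega]$ satisfies
$$w\le3\cdot2^{-k_0}\Omega+\sum_{k=1}^{k_0}3\cdot2^{-k}\Omega\,1_{w>3\cdot2^{-k}\Omega},\qquad\sum_{k\ge1}2^{-k}\Omega\,1_{w>2^{-k}\Omega}\le2w.$$
Multiplying (12) by $3\cdot2^{-k}\Omega$ and summing over $k\le k_0$ thus gives
$$\sum_{i\notin T}W_i\le6n2^{-k_0}\Omega+12\sum_{i\in T}W_i+36\cdot2^{k_0}\gamma\Omega\le12\sum_{i\in T}W_i+48\,\Omega\sqrt{n\gamma}.\qquad∎$$

## Appendix D. Proof of Theorem 2

Set
$$\tau=\frac{\mu^2R^2\gamma}{\lambda n},\qquad\rho=\sqrt{\tau/\lambda},\qquad\rho_\epsilon=\sqrt{\epsilon/\lambda}.$$
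Then $\mu R\rho\sqrt{\gamma/n}=\tau$ and $\mu R\rho_\epsilon\sqrt{\gamma/n}=\sqrt{\epsilon\tau}$. We must show that $|Z(h)|\le400c_L\sqrt{\epsilon\tau}$.

By convexity and continuity, it suffices to consider $h$ in a countable dense subset of $H$ with $F(h)<F(h^*)+\epsilon$. This also settles measurability.

**Step 1: smoothing.** Under (B), $\phi$ already satisfies the assumption of Appendix A. Under (A), let $\phi_k(a)=\min(\phi(a),ka)$ and $\phi_k(0)=0$. This function is non-decreasing, concave, Lipschitz and bounded by $\mu$. The associated loss satisfies $|\ell_k-\ell|\le\mu^2/k$.

By strong convexity, the ideal hypothesis $h^*_k$ for $\ell_k$ converges to $h^*$, and so $Z_k(h)\to Z(h)$. If $F(h)<F(h^*)+\epsilon$, then $F_k(h)\le F_k(h^*_k)+\epsilon$ for all large $k$. Suppose that the theorem holds for each $\ell_k$. Then, with probability at least $1-\delta$, its conclusion holds for infinitely many $k$, and on that event it holds for $\ell$. We may therefore adopt the assumption of Appendix A.

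**Step 2: symmetrization.** In the setting of Appendix A, let
$$\Xi(T)=\sup_u\Big|\frac1n\sum_{i=1}^{2n}\sigma_i\big[\ell(r_i+u_i)-\ell(r_i)\big]\Big|,$$
where $u$ ranges over the functions with $h_T+u\in H$ and $F_T(h_T+u)\le F_T(h_T)+\epsilon$. Since $\langle\nabla F_T(h_T),u\rangle\ge0$, every such $u$ satisfies
$$\lambda\|u\|^2+\frac1n\sum_{i\in T}D(r_i,u_i)\le\epsilon.\tag{13}$$
We will prove that, for any $2n$ points and a uniformly random subset $T$,
$$\Pr\big[\Xi(T)>365c_L\sqrt{\epsilon\tau}\big]\le6e^{-\gamma}.\tag{14}$$

To see that this suffices, suppose that $\mathcal T$ admits an $h$ violating the theorem, and draw an independent second sample of size $n$. The losses of $h$ and $h^*$ differ by at most $\mu R\rho_\epsilon$ at every point. By Chebyshev's inequality and $\gamma\ge2$, with probability at least $\frac12$ their mean difference on the second sample is within $\sqrt{\epsilon\tau}$ of its expectation. In that case $\Xi(T)>365c_L\sqrt{\epsilon\tau}$, where $T$ indexes $\mathcal T$ in the pooled sample.

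By exchangeability, $T$ may be taken uniform among the subsets of size $n$. A uniformly random subset has size $n$ with probability at least $1/(2n+1)$. So (14) bounds the probability of a violation by $2(2n+1)\cdot6e^{-\gamma}\le\delta$.

**Step 3: condition (B).** This case is a contraction argument of the kind used by Foster et al. (2018). Apply Lemma 14 to
$$\theta_i(g,u)=\ell(g_i-y_i+u_i)-\ell(g_i-y_i),\tag{15}$$
with $B_1=H$, $\rho_2=\rho_\epsilon$, $a_1=\beta R\rho_\epsilon$ and $a_2=\mu$. It gives $\Xi(T)\le5c_L\sqrt{\epsilon\tau}$ with probability at least $1-2e^{-\gamma}$. We assume (A) from now on.

**Step 4: localization.** Let $\bar h$ minimize $\bar F(h)=\lambda\|h\|^2+\frac1{2n}\sum_{i=1}^{2n}\ell(h(x_i)-y_i)$ over $H$. It does not depend on $T$. Strong convexity and the optimality conditions of $h_T$ and $\bar h$ give
$$2\lambda\|h_T-\bar h\|\le\|\nabla F_T(\bar h)-\nabla\bar F(\bar h)\|=\frac1{2n}\Big\|\sum_{i=1}^{2n}\sigma_i\,\ell'(\bar h(x_i)-y_i)K(x_i,\cdot)\Big\|.$$
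The last norm has mean at most $\mu R\sqrt{2n}$. By McDiarmid's inequality, it is at most $4\mu R\sqrt{n\gamma}$ with probability at least $1-e^{-\gamma}$. On this event, $h_T$ lies in the ball $B_1$ of center $\bar h$ and radius $\rho$.

If $\epsilon\ge\tau$, apply Lemma 14 to (15) with this $B_1$, $\rho_2=\rho_\epsilon\ge\rho$, $a_1=2\mu$ and $a_2=\mu$. It gives $\Xi(T)\le15\sqrt{\epsilon\tau}$, with total failure probability at most $3e^{-\gamma}$. This is the range reached by the localization method of Sridharan et al. (2008).

**Step 5: small scales.** Let $\epsilon<\tau$ and $t=\sqrt{\tau/\epsilon}$. For $u$ satisfying (13), set $v=tu$, so that $\|v\|\le\rho$. By Lemma 13(1), $t\,\Xi(T)$ is at most the supremum over these $v$ of
$$\Big|\frac1n\sum_{i=1}^{2n}\sigma_i\operatorname{sgn}(r_i)J_1(v_i)\Big|+\Big|\frac1n\sum_{i=1}^{2n}\sigma_iJ_2(r_i,v_i)\Big|+\frac1n\sum_{i=1}^{2n}W(r_i,v_i).$$

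For the first term, the signs $\sigma_i\operatorname{sgn}(r_i)$ are independent and uniform by Lemma 11. Lemma 14, applied to these signs with $a_1=0$, $a_2=2\mu$ and $\rho_2=\rho$, bounds the term by $10\tau$.

For the second term, we use $h_T\in B_1$ from Step 4. Lemma 14, applied to $\theta_i(g,v)=J_2(g_i-y_i,v_i)$ with $a_1=\mu$, $a_2=2\mu$ and $\rho_1=\rho_2=\rho$, bounds the term by $15\tau$.

For the third term, Lemma 13(3) and (13) give $\frac1n\sum_{i\in T}W(r_i,v_i)\le4t^2\epsilon=4\tau$. By Lemma 15, the whole term is at most $13\cdot4\tau+288\tau=340\tau$.

Including the event of Step 4, the failure probabilities sum to at most $(1+2+2+1)e^{-\gamma}$. Outside these events,
$$\Xi(T)\le365\,\tau/t=365\sqrt{\epsilon\tau}.$$
This proves (14), and with it Theorem 2. ∎
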